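\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Collective decisions with capacity constrained verification: optimal mechanisms and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal chooses one of finitely many alternatives for $n$ agents. Each agent privately knows which alternative he wants and how much it is worth to the principal that he gets it. There are no transfers, and at most $k$ agents can be verified. For independent, bounded types we characterize the optimal mechanism for all $n$ and $k$: each alternative is credited with the full claims of up to $k$ supporters and with adjusted claims of the rest, and the highest total wins. In a close election among many identically distributed agents, the first best is attained exactly once $k$ reaches a threshold of order $\sqrt n$, which we locate to within about one check. Ex-post incentive constraints raise the threshold to order $n$. With finitely many independent types, order $\sqrt n$ checks implement any decision rule under any private-value preferences, provided that no type and no outcome is rare. If the population shares of the types are uncertain, with a Lipschitz density, a bounded number of checks implements any anonymous rule whose outcomes no type considers rare.

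\medskip
\noindent\textit{Keywords}: Mechanism Design with Evidence; Collective Decisions; Verification

\noindent\textit{JEL classification}: D82, D71
\end{abstract}

\section{Introduction}

We study a principal who makes one decision for many agents. Each agent wants a particular alternative, and the principal would like to weigh these wishes by how much is at stake for each agent. Stakes are private information, and money cannot be used to elicit them. They rest on hard facts, however, and the principal has the capacity to establish these facts for $k$ of the $n$ agents. We ask how she should use this capacity, and how large it must be before private information costs her nothing.

As an application, consider a city that will build a flood barrier in one of several districts. The benefit to a household depends on the elevation, construction and use of its property. An assessor can determine all of this, but the city can afford only a few assessments. It could hold a vote, which ignores the stakes. It could also ask for the stakes, in which case every household is tempted to exaggerate.

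Erlanson and Kleiner (2024) solve the problem of allocating private goods under such a capacity constraint, and they name collective decisions as an open case. The two problems differ in what a liar has to lose. Under the efficient allocation of $m$ objects the lowest type gets nothing, so all $m$ recipients must be checked. In a collective decision, an agent with a negligible stake still gets his way whenever his allies carry the day. The principal can threaten to take this away.

\medskip

Our first result describes the optimal mechanism for any number of agents, checks and alternatives. Types are independent and bounded, and their distributions may differ. Every report is given a weight: small stakes are rounded up to a baseline, and large stakes are discounted. Each alternative may call up to $k$ of its supporters as \emph{witnesses}, whose claims count in full. The alternative with the highest total wins, and its witnesses are checked. The weights solve a convex minimization problem.

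We then turn to close elections among many identically distributed agents. Up to an exponentially small loss, the optimal rule has one parameter per alternative, the shadow price of a check. The first best is attainable once $k$ reaches, to within about one check, the expected number of decisive supporters of an alternative given that it wins. This number is of order $\sqrt n$, and we compute its constant and the limiting value of every smaller capacity. With two symmetric alternatives and uniform stakes, about $0.35\sqrt n$ checks give the first best. Already $0.1\sqrt n$ checks close $73\%$ of the gap between majority rule and the first best.

To see why so few checks suffice, note that decisive agents come in crowds. Usually nobody is decisive, but with probability of order $1/\sqrt n$ the result is so close that a constant fraction of the agents is. The principal cannot check them all. She does not have to, because an agent who considers lying does not know whether the result will be close. A check after a landslide victory deters him just as well. Our main technical step shows that checks can be moved between profiles almost without loss, as long as the winner is the same. Ex-post incentive constraints rule this out, and the first best then takes order $n$ checks.

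Finally, the square-root bound depends neither on the principal's objective nor on the form of the agents' preferences. With finitely many independent types, it holds for all private-value preferences and all decision rules, provided that types and outcomes are not rare. Smooth aggregate uncertainty reduces it to a constant for anonymous rules. For an illustration, let $1{,}000{,}001$ agents all want a project, which should be adopted if most of them have a high stake. Ex-post implementation takes $500{,}001$ checks. If stakes are independent fair coin flips, Bayesian implementation takes $798$. If the probability of a high stake is itself uniformly distributed, three checks are enough.

\subsection{Related Literature}

Verification without transfers was studied by Ben-Porath, Dekel and Lipman (2014) for the allocation of one object. The two papers closest to ours are by Erlanson and Kleiner. From Erlanson and Kleiner (2024) we take the capacity constraint, and also the insight that feasible audit rules are described by inequalities in the style of Border (1991) and Che, Kim and Mierendorff (2013), with capacities that vary with the type profile. We show that in large elections these inequalities essentially reduce to one per alternative. Taori (2026) treats another of their open questions, the sequential arrival of agents.

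Erlanson and Kleiner (2020) study a binary decision with unlimited checks at a constant cost. Their optimal \emph{voting-with-evidence} mechanism subtracts the cost from large claims and checks every decisive agent, which can mean a large part of the population. The weights in our equation \eqref{eq:w} have their form. The equation for the baseline appears in their Proposition 1 for two agents; see Ben-Porath, Dekel and Lipman (2019) for a general approach through evidence games. Under a capacity constraint the price of a check is endogenous, and alternatives receive head starts. Moreover, ex-post incentive compatibility, which is free in their model, has a first-order cost in ours. Erlanson and Kleiner (2024) and Hu and Li (2026) show that it can be costly in allocation problems. Without any checks one is led to ordinal voting rules (Schmitz and Tr\"oger 2012, Azrieli and Kim 2014).

Glazer and Rubinstein (2004) and Carroll and Egorov (2019) let the principal check one aspect of a single agent's report. Fotakis, Tzamos and Zampetakis (2015) give dominant-strategy mechanisms that approximate the utilitarian optimum with few checks. The upper bound in our Proposition \ref{prop:expost} uses their exponential decision rule. Ferraioli and Ventre (2018) show that obviously strategyproof mechanisms for a public project may have to check almost everyone. These two papers take a worst-case view, whereas we seek optimal Bayesian mechanisms and exact efficiency.

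It is well known that the average agent has influence of order at most $1/\sqrt n$ under independence (Fudenberg, Levine and Pesendorfer 1998, Al-Najjar and Smorodinsky 2000), and that pivot probabilities are of order $1/n$ under aggregate uncertainty (Chamberlain and Rothschild 1981). Nissim, Smorodinsky and Tennenholtz (2012) combine small influence with a small chance of punishment to obtain approximately optimal mechanisms. Theorem \ref{thm:general} builds on these ideas and on the entropy argument of Impagliazzo, Moore and Russell (2014).

\medskip

Section 2 sets up the model. Section 3 presents the optimal mechanism and the square-root law, and Section 4 explains the main steps of the proofs. Section 5 covers general preferences and aggregate uncertainty, and Section 6 concludes. The remaining proofs are in the appendix.

\section{Model and preliminaries}

A principal chooses from a finite set $X$ of $L\ge2$ alternatives. Each agent $i\in N:=\{1,\dots,n\}$ has a type $t_i=(x_i,s_i)$. Here $x_i\in X$ is the alternative he \emph{supports} and $s_i\in(0,1]$ is his \emph{stake}. His utility is positive if $x_i$ is chosen and zero otherwise. Types are independent, with arbitrary distributions $F_i$. The type space is $T_i:=X_i\times(0,1]$, where $X_i$ contains the alternatives that $i$ supports with positive probability. Let $\mu_{ix}:=\E[s_i\mid x_i=x]$, and let $N_x$ be the set of supporters of $x$ at the profile $t$. The principal's payoff from $x$ is
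\[
b_x+\sum_{i\in N_x}s_i ,
\]
where the constant $b_x$ captures costs and other known effects.\footnote{With two alternatives this is, after shifting and rescaling, the environment of Erlanson and Kleiner (2020) with bounded types.} She can check up to $k\ge1$ agents, and a check reveals the agent's type. She can commit to a mechanism.

A \emph{direct mechanism} maps each profile of reports, measurably, to a lottery over pairs $(x,K)$ with $x\in X$, $K\subseteq N$ and $|K|\le k$. The agents in $K$ are checked. If no lie is found, $x$ is implemented. If one liar is found, the principal implements an alternative that he does not support. What happens after several detected lies is immaterial. The lottery over $x$ is the \emph{decision rule}, and we write $p_x(t)$ for the probability of $x$. Truthful direct mechanisms are without loss of generality.\footnote{Given an equilibrium of any mechanism, simulate it as if the reports were true, and check the agents who are checked in the simulation. A liar who is not checked gets what he would have got by imitating the reported type. A liar who is checked gets his worst outcome. See Erlanson and Kleiner (2020, Appendix A.1).}

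When the other agents are truthful, the \emph{interim rules} are
\begin{align*}
P_i(t_i)&:=\Pr(x=x_i\mid i\text{ reports }t_i),\\
A_i(t_i)&:=\Pr(x=x_i,\ i\in K\mid i\text{ reports }t_i).
\end{align*}

\begin{definition}
A mechanism is Bayesian incentive compatible (BIC) if, for all $i$ and all $t_i=(x_i,s_i)$ and $t_i'$ in $T_i$,
\[
P_i(t_i)\ \ge\ \Pr(x=x_i,\ i\notin K\mid i\text{ reports }t_i').
\]
It is ex-post incentive compatible if this inequality holds conditional on every $t_{-i}$.
\end{definition}

Let $V(k)$ be the supremum of the principal's expected payoff over BIC mechanisms, and let $V^*:=\E\max_x\{b_x+\sum_{i\in N_x}s_i\}$ be the first-best payoff.

\paragraph{Reformulating the incentive constraints}
Lies about the stake are deterred if there are numbers $\varphi_{ix}$ such that
\begin{equation}\label{eq:ic}
0\ \le\ P_i(t_i)-\varphi_{ix_i}\ \le\ A_i(t_i)\qquad\text{for all $i$ and almost all }t_i .
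\end{equation}
Thus every supporter of $x$ is guaranteed the probability $\varphi_{ix}$, and anything beyond the guarantee must be backed by checks. Lies about the supported alternative will take care of themselves. Call a family of scores $(R_x(t))_{x\in X}$ \emph{responsive} if, whenever one agent switches his support to $x$ from another alternative, with any stakes, $R_x$ rises strictly and no other score rises.

\begin{lemma}\label{lem:ic}
Every BIC mechanism satisfies \eqref{eq:ic}. Conversely, suppose a mechanism satisfies \eqref{eq:ic} and almost surely chooses a maximizer of responsive scores. Then it is BIC after a change on a null set.
\end{lemma}

\section{Optimal mechanism}

\subsection{Finding the optimal weights}

A principal with no checks can count votes, giving a vote by $i$ for $x$ the weight $\mu_{ix}$. A principal with unlimited checks can add up the stakes. The optimal weights lie between these two extremes.

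\begin{definition}\label{def:weight}
A function $v_i:X_i\times[0,1]\to\R$ is a \emph{weight function} if, for each $x\in X_i$,
\begin{itemize}
\item[(i)] $v_i(x,\cdot)$ is non-decreasing and $1$-Lipschitz,
\item[(ii)] $\E[v_i(t_i)\mid x_i=x]=\mu_{ix}$, and
\item[(iii)] $v_i(x,s)=\omega_{ix}$ for all $s\le\omega_{ix}$, where $\omega_{ix}:=v_i(x,0)$.
\end{itemize}
\end{definition}

Stakes below the baseline $\omega_{ix}$ are rounded up to it. Larger stakes are reduced by the \emph{premium} $\lambda_i(t_i):=(s_i-v_i(t_i))_+$, which is non-decreasing in the stake. On average the two adjustments cancel. Given weight functions $v=(v_i)_{i\in N}$, define the score of $x$ by
\begin{equation}\label{eq:score}
R^v_x(t):=b_x+\max_{K\subseteq N_x,\ |K|\le k}\Big\{\sum_{i\in K}s_i+\sum_{i\in N_x\setminus K}v_i(t_i)\Big\}.
\end{equation}
Equivalently, the score is $b_x$ plus the weights of all supporters plus their $k$ largest premia.

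\begin{definition}
A mechanism is a \emph{witness rule} with weights $v$ if, almost surely, it chooses an alternative $x$ with the highest score, and the premia of the checked supporters of $x$ have the largest possible sum.
\end{definition}

\begin{theorem}\label{thm:opt}
An optimal mechanism exists, and
\begin{equation}\label{eq:dual}
V(k)=\min_v\ \E\Big[\max_{x\in X}R^v_x(t)\Big],
\end{equation}
where the minimum is over profiles of weight functions. If $v$ attains the minimum, then every optimal mechanism is a witness rule with weights $v$. In one optimal mechanism, the probability $P_i-A_i$ of winning unchecked almost surely depends only on $i$ and $x_i$.
\end{theorem}

The last sentence says how ties between scores or premia can be broken. An agent who exaggerates wins more often, and he is caught just often enough to cancel the gain.

\subsection{An explicit rule for large electorates}

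The optimal weights depend on how the supporters of an alternative compete for the $k$ places as witnesses. When there are many of them, this competition should act like a fixed price $c_x$. For $c\in[0,1]^X$, define the weight functions
\begin{equation}\label{eq:w}
w^c_i(x,s):=\max\{s-c_x,\ \omega_{ix}\},
\end{equation}
where $\omega_{ix}\in[0,1]$ solves $\E[w^c_i(t_i)\mid x_i=x]=\mu_{ix}$. For real $k\ge0$, let\footnote{A solution $\omega_{ix}$ exists by continuity, and any two solutions give weights that agree almost surely. The set of pairs $(c,\omega)$ that solve these equations is compact, so the minimum in \eqref{eq:W} is attained.}
\begin{equation}\label{eq:W}
W(k):=\min_{c\in[0,1]^X}\ \E\Big[\max_{x\in X}\Big\{b_x+kc_x+\sum_{i\in N_x}w_i^c(t_i)\Big\}\Big].
\end{equation}
A decision rule is a \emph{head-start rule for $k$} if it almost surely maximizes the expression in braces, for a minimizing $c$. Such a rule is a weighted vote in which $x$ has the head start $kc_x$. The reason for the head start is that supporters of $x$ can be disciplined only when $x$ is chosen. Choosing $x$ therefore makes $k$ checks available for them, each worth $c_x$.

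If one alternative leads by order $n$ in expectation, the principal loses almost nothing by choosing it outright. The reports matter when the expected differences are comparable to the random ones.

\begin{definition}
A \emph{close election} is a sequence of problems, indexed by $n$, with the following properties. All agents have the same distribution $F$, which has a strictly positive density on $X\times(0,1]$. With $m_x:=\E[s_i\one\{x_i=x\}]$, we have $b_x=z_x\sqrt n-nm_x$. The objects $X$, $F$ and $z\in\R^X$ do not depend on $n$.
\end{definition}

Adding the same constant to all $b_x$ changes nothing, so this includes symmetric alternatives with $b=0$.

\begin{theorem}\label{thm:explicit}
\begin{itemize}
\item[(i)] For all $n$, $k$, $b$ and $(F_i)_{i\in N}$, we have $W(k)-\frac L2\sqrt k\le V(k)\le W(k)$.
\item[(ii)] In a close election there is $\rho>0$ such that the following holds for all large $n$ and every $k\ge1$. For some real $k'\le k$, a head-start rule for $k'$ is the decision rule of a BIC mechanism with $k$ checks, and its payoff is at least $W(k)-e^{-\rho k\sqrt n}$.
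\end{itemize}
\end{theorem}

\subsection{Finding the number of checks}

Consider a close election, and let $k_n^*$ be the smallest $k$ with $V(k)=V^*$. Call a supporter of $x$ \emph{decisive} if $x$ is efficient but would not be if his stake were zero. Define
\[
d_n:=\max_{x\in X}\ \E[\text{number of decisive supporters of }x\mid x\text{ is efficient}].
\]
Let $e_x$ be the unit vector of $x$ in $\R^X$. Let $Z^c$ be a centered normal vector with the covariance matrix of $w^c(t_i)e_{x_i}$, and write $Z:=Z^0$. Finally, set
\[
\Pi_x(z):=\Pr(z_x+Z_x>z_y+Z_y\text{ for all }y\ne x),\qquad g_x:=\frac{\partial\Pi_x}{\partial z_x}(z).
\]
Both numbers are positive because $Z$ is nondegenerate.

\begin{theorem}\label{thm:sqrt}
In a close election, let $\kappa^*:=\max_x m_xg_x/\Pi_x(z)$.
\begin{itemize}
\item[(i)] We have $d_n\le k_n^*\le d_n+1+o(1)$ and $k_n^*/\sqrt n\to\kappa^*$.
\item[(ii)] If $k_n/\sqrt n\to\kappa\in[0,\infty)$, then
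\[
\frac{V(k_n)}{\sqrt n}\ \to\ \min_{c\in[0,1]^X}\E\max_{x\in X}\{z_x+\kappa c_x+Z^c_x\}.
\]
For $\kappa<\kappa^*$, this limit is strictly smaller than the limit of $V^*/\sqrt n$.
\end{itemize}
\end{theorem}

\begin{example}
Let there be two alternatives, each supported with probability $\frac12$. Let stakes be independent of the supported alternative, and let $z=0$. Then $\Pi_x=\frac12$ and $g_x=(2\pi\E[s^2])^{-1/2}$, so
\[
\kappa^*=\frac{\E[s]}{\sqrt{2\pi\E[s^2]}}<0.4
\]
for every density of stakes.

Now let stakes be uniform, so that $\kappa^*\approx0.345$. By symmetry and the convexity of problem \eqref{eq:pooleddual} in the appendix, we may use the same price $c$ for both alternatives. Let $y$ be the probability that a weight exceeds the baseline. Then $c=(1-y)^2/2$, $\omega=(1-y^2)/2$, and the second moment of a weight is $\sigma_y^2=\frac14+\frac{y^3}3-\frac{y^4}4$. The limit in Theorem \ref{thm:sqrt} is
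\[
\min_{y\in[0,1]}\Big\{\frac{\kappa(1-y)^2}{2}+\frac{\sigma_y}{\sqrt{2\pi}}\Big\},
\]
and for $\kappa\le\kappa^*$ the minimizer solves $y^2=2\sqrt{2\pi}\,\kappa\sigma_y$. For $\kappa=0.1$ the weights are approximately $\max\{s-0.118,\,0.368\}$ and the value is $0.2221$. Majority rule yields $0.1995$ and the first best yields $0.2303$.

The limiting value is concave in $\kappa$, with slope $c$. A principal who can buy capacity at a constant unit price should therefore buy until $c$ has fallen to that price.
\end{example}

These results rely on the agents' uncertainty about each other. The next proposition gives the cost of doing without it.

\begin{proposition}\label{prop:expost}
In a close election there is $C>1$ such that the following holds for all large $n$ and all $k$ with $\sqrt n\le k\le n/C$. The smallest loss relative to $V^*$ among ex-post incentive compatible mechanisms lies between $C^{-1}n^{3/2}/k^2$ and $Cn^{3/2}/k^2$.
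\end{proposition}

Suppose that $k$ is a fixed large multiple of $\sqrt n$. Then the optimal BIC mechanism loses nothing. Every ex-post incentive compatible mechanism loses an amount of order $\sqrt n$, which is the order of the entire value of the agents' information.

\section{Why a witness rule is optimal}

Take any mechanism that satisfies \eqref{eq:ic}, and any weight functions $v$. Since $s_i-v_i$ has mean zero conditional on $x_i$,
\[
\E[s_iP_i]=\E[v_iP_i]+\E[(s_i-v_i)(P_i-\varphi_{ix_i})]\le\E[v_iP_i]+\E[\lambda_iA_i].
\]
Sum over the agents, and let $(x,K)$ be the pair drawn by the mechanism. The principal's payoff $U$ satisfies
\begin{equation}\label{eq:weak}
U\ \le\ \E\Big[b_x+\sum_{i\in N_x}v_i+\sum_{i\in N_x\cap K}\lambda_i\Big]\ \le\ \E\Big[\max_yR_y^v(t)\Big].
\end{equation}
The second inequality is an equality exactly for witness rules. A minimax argument shows that the bound is tight if $v$ may be any bounded function with the right conditional means. We then show that, given the other agents' weights, the best weight for agent $i$ is essentially a quantile of the weight he would need in order to win unchecked. This gives the shape in Definition \ref{def:weight}.

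For Theorems \ref{thm:explicit} and \ref{thm:sqrt} we relax the capacity constraint. Given a decision rule $p$, let $\pi_x:=\E[p_x(t)]$. From now on, let $\varphi_{ix}$ be the essential infimum of $P_i$ over the types that support $x$. The demand for checks of supporters of $x$ is
\[
D_x:=\sum_i\E\big[(P_i-\varphi_{ix})\one\{x_i=x\}\big].
\]
These checks count only when $x$ is chosen. By \eqref{eq:ic}, every BIC mechanism therefore satisfies
\begin{equation}\label{eq:pool}
D_x\le k\pi_x\qquad\text{for all }x\in X.
\end{equation}

\begin{lemma}\label{lem:pooled}
For every real $k\ge0$, the highest payoff of a decision rule that satisfies \eqref{eq:pool} is $W(k)$. It is attained by a head-start rule for $k$.
\end{lemma}

In general \eqref{eq:pool} is not sufficient, because the types that must be checked may be absent when there is capacity to spare. The next lemma shows that it is almost sufficient if each agent has little influence and much to lose.

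\begin{lemma}\label{lem:audit}
Let $p$ be a decision rule and $k\ge1$ an integer. Let $\eta>0$ and $0<\delta\le\eta^2/8$. Suppose that $\eta\le\varphi_{ix_i}\le P_i(t_i)\le\varphi_{ix_i}+\delta$ for all $i$ and almost all $t_i$, and that
\[
D_x\le k\Big(\pi_x-e^{-\eta^2k/(32\delta)}\Big)\qquad\text{for all }x\in X.
\]
Then some mechanism with decision rule $p$ and $k$ checks satisfies \eqref{eq:ic}.
\end{lemma}

In a close election, $\eta$ is a constant and $\delta$ is of order $1/\sqrt n$. The necessary condition and the sufficient condition then differ by an exponentially small amount. Applying the lemma to a head-start rule for a capacity just below $k$ gives Theorem \ref{thm:explicit}(ii). Applying it to the efficient rule gives the bounds on $k_n^*$.

\section{General preferences and aggregate uncertainty}

In this section type spaces are finite, and agent $i$ has an arbitrary utility $u_i(x,t_i)$ on the finite set $X$. We normalize $\min_xu_i(x,t_i)=0$, and a detected liar receives his worst alternative. A mechanism is now BIC if the expectation of $u_i(x,t_i)$ after a truthful report is at least the expectation of $u_i(x,t_i)\one\{i\notin K\}$ after any lie. Both expectations are conditional on the true type $t_i$. We say that $k$ checks \emph{implement} $p$ if $p$ is the decision rule of such a mechanism. A rule is \emph{anonymous} if it depends only on how many agents report each type.

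\begin{theorem}\label{thm:general}
Let $p$ be a decision rule, let the utilities be arbitrary, and let $\alpha,\beta>0$.
\begin{itemize}
\item[(i)] Suppose types are independent and each type has probability at least $\beta$. Suppose each alternative that $p$ ever chooses has probability at least $\alpha$. Then $k$ checks implement $p$ whenever
\[
k\ge\sqrt{8n\ln(1/\alpha)/\beta}.
\]
\item[(ii)] Let $n$ be an odd multiple of $r$. There is an instance of (i) with $\beta=\frac12$ and $\alpha=2^{-r}$ that requires at least $\sqrt{nr/8}$ checks.
\item[(iii)] Suppose types are independent draws from $\theta\in\Delta(T)$, where the unknown $\theta$ has a Lipschitz density on the simplex. Suppose $p$ is anonymous, and each alternative that it ever chooses has probability at least $\alpha$ conditional on any one agent's type. Then $k$ checks implement $p$ whenever $k\ge C/\alpha$, where $C$ depends only on the distribution of $\theta$.
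\end{itemize}
\end{theorem}

The audit rules do not depend on the utilities. In (i), the distribution of the checked set depends only on the chosen alternative. In (iii), it is a uniform random sample. Part (ii) shows that the dependence on $n$ and $\alpha$ in (i) is of the right order. If $p$ has rare outcomes, the principal can follow it with probability $1-\varepsilon$ and choose uniformly otherwise. Part (i) then applies with $\alpha=\varepsilon/L$.

\begin{example}
Let $n=2h-1\ge5$ agents all want a project. Each is high or low, and the project is to be adopted if at least $h$ are high. Only a low agent can gain from lying.

Ex-post implementation takes $h$ checks, since all high reports must be checked when there are exactly $h$ of them.

Suppose types are independent and equally likely, and let $q=\binom{n-1}{h-1}2^{-(n-1)}$ be the pivot probability. Condition \eqref{eq:pool} reads $k\ge nq$. For $k\le h$ it is also sufficient: if $k$ random high reports are checked upon adoption, a given high report is checked with probability $k/n$. For $n=1{,}000{,}001$ we have $nq\approx797.9$.

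Finally, let the probability of being high be uniform on $[0,1]$, and use the same audit rule. A low agent's belief that $j$ others are high is proportional to $n-j$. His gain from lying is therefore proportional to
\[
h-k\sum_{l=h}^{2h-1}\frac{2h-l}{l}\ \le\ h\big(1-k(2\ln2-1)\big),
\]
which is negative for $k=3$.
\end{example}

\section{Conclusion}

With independent types, the best way to make a collective decision with $k$ checks is a weighted vote in which each alternative may call $k$ witnesses. In a large close election, order $\sqrt n$ checks are necessary and sufficient for the first best, although the realized number of decisive agents can be of order $n$. The principal bridges this gap by moving checks from close results to landslides.

We have assumed that checks are free of error and that the principal can commit to overturn a decision after a single lie. We have also shown only that truth-telling is an equilibrium. Supporters of the same alternative have a common interest, so it is natural to ask how many more checks are needed if they can coordinate. Under aggregate uncertainty we have bounded the capacity needed for implementation, but the optimal mechanism below that capacity remains open.

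\appendix
\section{Appendix}

We use two standard facts. The first is the minimax theorem of Sion (1958). If $Q$ and $Y$ are convex subsets of topological vector spaces, $Q$ is compact, and $\Lambda$ is affine and continuous in each argument, then $\max_Q\inf_Y\Lambda=\inf_Y\max_Q\Lambda$. Below, $Q$ is always a weak$^*$ compact set of bounded functions of $t$, and $Y$ carries the supremum norm.

Second, if $a_1,\dots,a_n\in[0,1]$ sum to at most the integer $k$, there is a random set of at most $k$ agents that contains each $i$ with probability $a_i$. To construct it, place half-open intervals of lengths $a_i$ end to end, and select those that meet a uniformly shifted copy of the integers.

\subsection{Characterization of BIC mechanisms}

\begin{proof}[Proof of Lemma \ref{lem:ic}]
BIC implies $P_i(x,s)\ge P_i(x,s')-A_i(x,s')$ for all $s,s'$. Hence \eqref{eq:ic} holds with $\varphi_{ix}=\inf_sP_i(x,s)$.

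For the converse, call $t_i$ \emph{good} if \eqref{eq:ic} holds at $t_i$ and the mechanism maximizes the scores at $(t_i,t_{-i})$ for almost all $t_{-i}$. Almost all types are good. Let $t_i=(x,s)$ and $t_i'=(y,s')$ be good. If $y=x$, then $P_i(t_i)\ge\varphi_{ix}\ge P_i(t_i')-A_i(t_i')$. If $y\ne x$, then whenever $x$ is a maximizer at $(t_i',t_{-i})$, it is the unique maximizer at $(t_i,t_{-i})$. In both cases $t_i$ does not gain by reporting $t_i'$.

Now draw $(x,K)$ after replacing every report that is not good by a fixed good type that supports the same alternative. This changes the mechanism on a null set. Every incentive constraint becomes one between two good types.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

We first note that conditions (i) and (ii) of Definition \ref{def:weight} imply
\begin{equation}\label{eq:pos}
0<v_i(x,s)\le1\qquad\text{for all }s\in(0,1].
\end{equation}
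Indeed, if $v_i(x,s_0)\le0$ for some $s_0>0$, then (i) gives $v_i(x,s)<s$ for all $s>0$. If $v_i(x,1)>1$, then (i) gives $v_i(x,s)>s$ for all $s$. Both contradict (ii). In particular, the scores in \eqref{eq:score} and \eqref{eq:W} are responsive.

Let $\mathcal V$ be the set of profiles of bounded measurable functions that satisfy (ii). For $v\in\mathcal V$, define $R^v_x$ by \eqref{eq:score} and let $J(v):=\E\max_xR_x^v$.

\medskip
\noindent\emph{Step 1: Duality.} For a mechanism $q$ with payoff $U(q)$ under truthful reports, let
\begin{align*}
\Lambda(q,v)&:=\E\Big[b_x+\sum_{i\in N_x\cap K}s_i+\sum_{i\in N_x\setminus K}v_i\Big]\\
&=U(q)+\sum_i\E[(v_i-s_i)(P_i-A_i)].
\end{align*}
By the first line, $\max_q\Lambda(q,v)=J(v)$. In the second line, $v_i-s_i$ ranges over all bounded functions with mean zero conditional on $x_i$. Hence $\inf_{v\in\mathcal V}\Lambda(q,v)$ equals $U(q)$ if each $P_i-A_i$ is almost surely a function of $x_i$, and equals $-\infty$ otherwise. By the minimax theorem there is a mechanism $q^*$ of the former kind with $U(q^*)=\inf_{\mathcal V}J$. It satisfies \eqref{eq:ic}, with $\varphi_{ix}$ equal to the constant value of $P_i-A_i$.

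\medskip
\noindent\emph{Step 2: A profile of weight functions attains the infimum.} Fix $v\in\mathcal V$, $\varepsilon>0$, an agent $i$ and $x\in X_i$. Let $B_k$ and $B_{k-1}$ be the scores of $x$ computed without agent $i$, with at most $k$ and $k-1$ witnesses respectively. Let $B'$ be the highest score of another alternative, also without $i$. These are bounded functions of $t_{-i}$, and $B_{k-1}\le B_k$. If $i$ has type $(x,s)$ and weight $u$, the highest score is
\[
B_k+\max\{u,Y_s\},\qquad\text{where } Y_s:=\max\{s+B_{k-1}-B_k,\ B'-B_k\}.
\]
For $r\in\R$, the strictly convex function $u\mapsto\E\max\{u,Y_s\}+\varepsilon u^2-ru$ is minimized at
\[
u_r(s):=\min\{u:\ \Pr(Y_s\le u)+2\varepsilon u\ge r\}.
\]
This minimizer is $\frac1{2\varepsilon}$-Lipschitz in $r$ and lies in $[\frac{r-1}{2\varepsilon},\frac r{2\varepsilon}]$. We can therefore choose $r$ so that $\E[u_r(s_i)\mid x_i=x]=\mu_{ix}$, which is condition (ii).

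For $s\le s'$ we have $Y_s\le Y_{s'}\le Y_s+s'-s$. It follows that $u_r(s)\le u_r(s')\le u_r(s)+s'-s$, which is condition (i).

By \eqref{eq:pos}, $\omega:=u_r(0)$ lies in $[0,1]$. For $s\le\omega$, the event $Y_s\le\omega$ is the event $B'-B_k\le\omega$, which does not depend on $s$. Thus $u_r(s)\le\omega$, and condition (iii) follows.

Since $u_r$ is a pointwise minimizer with the same mean as $v_i(x,\cdot)$, replacing $v_i(x,\cdot)$ by $u_r$ does not increase $J(v)+\varepsilon\sum_j\E[v_j^2]$. Do this once for each pair $(i,x)$. We obtain weight functions $v'$ with $J(v')\le J(v)+\varepsilon\sum_j\E[v_j^2]$. As $\varepsilon$ was arbitrary, the infimum of $J$ over weight functions equals $\inf_{\mathcal V}J$.

Given (i), condition (iii) says $v_i(x,v_i(x,0))=v_i(x,0)$, and this is preserved under uniform limits. By \eqref{eq:pos} and the Arzel\`a--Ascoli theorem, the weight functions form a compact set. Since $J$ is continuous, the infimum is attained.

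\medskip
\noindent\emph{Step 3: Conclusion.} Let $v$ be a minimizer. By Lemma \ref{lem:ic} and \eqref{eq:weak}, $V(k)\le J(v)$. The mechanism $q^*$ satisfies \eqref{eq:ic} and has payoff $J(v)$, so by \eqref{eq:weak} it is a witness rule. By Lemma \ref{lem:ic} it is BIC after a change on a null set. Hence $V(k)=J(v)$. Every optimal mechanism satisfies \eqref{eq:weak} with equality and is therefore a witness rule. \qed

\subsection{The relaxed problem and Theorem \ref{thm:explicit}(i)}

\begin{lemma}\label{lem:convex}
Let $k\ge0$ and $c\in[0,\infty)^X$. Let the bounded functions $v_i$ satisfy $v_i(x,s)\ge s-c_x$ and $\E[v_i\mid x_i=x]\ge\mu_{ix}$. Then $\E\max_x\{b_x+kc_x+\sum_{i\in N_x}v_i\}\ge W(k)$.
\end{lemma}

\begin{proof}
Define $w_i^c$ by \eqref{eq:w} and condition on $x_i=x$. For $u\ge\omega_{ix}$,
\[
(w_i^c-u)_+=(s_i-c_x-u)_+\le(v_i-u)_+ .
\]
For $u<\omega_{ix}$, we have $\E(w_i^c-u)_+=\mu_{ix}-u\le\E(v_i-u)_+$. Given $t_{-i}$ and $x_i$, the maximum in the lemma is a constant plus $(v_i-u)_+$ for some $u$. So replacing $v_i$ by $w_i^c$, one agent at a time, does not raise its expectation. Finally, lowering any $c_x>1$ to $1$ leaves the weights equal to $\mu_{ix}$ and reduces $kc_x$.
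\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pooled}]
Let $\mathcal Y$ be the convex set of pairs $(v,c)\in\mathcal V\times[0,\infty)^X$ with $v_i(x,s)\ge s-c_x$. It contains the pairs $(w^c,c)$, so Lemma \ref{lem:convex} gives
\begin{equation}\label{eq:pooleddual}
W(k)=\min_{(v,c)\in\mathcal Y}\E\max_x\Big\{b_x+kc_x+\sum_{i\in N_x}v_i\Big\}.
\end{equation}
If $x$ is instead chosen by a decision rule $p$, the expectation of the term in braces is
\[
\Lambda(p;v,c)=U(p)+\sum_x\Big(kc_x\pi_x-\sum_i\E[(s_i-v_i)(P_i-\varphi_{ix})\one\{x_i=x\}]\Big).
\]
For fixed $c$, the inner sum is at most $c_xD_x$. This bound is approached by
\[
s_i-v_i=c_x\Big(1-\frac{\one\{P_i\le\varphi_{ix}+\varepsilon\}}{\Pr(P_i\le\varphi_{ix}+\varepsilon\mid x_i=x)}\Big)
\]
as $\varepsilon\to0$. Thus $\inf_{\mathcal Y}\Lambda(p;\cdot)$ equals $U(p)$ if $p$ satisfies \eqref{eq:pool}, and $-\infty$ otherwise. By the minimax theorem, the best rule $p$ that satisfies \eqref{eq:pool} exists and has payoff $W(k)$. For a minimizer $c$ in \eqref{eq:W}, we have $W(k)=U(p)\le\Lambda(p;w^c,c)\le W(k)$. Equality implies that $p$ is a head-start rule.
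\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}(i)]
The upper bound follows from \eqref{eq:pool} and Lemma \ref{lem:pooled}. For the lower bound, let $v$ attain the minimum in \eqref{eq:dual}. Let $M_x(u)$ be the number of supporters of $x$ whose premium exceeds $u$, and set
\[
c_x:=\inf\{u\ge0:\E M_x(u)\le k\}\in[0,1].
\]
The $k$ largest premia sum to $\int_0^1\min\{k,M_x(u)\}\,du$. With $\tilde v_i:=v_i+(\lambda_i-c_{x_i})_+$, we obtain
\[
b_x+kc_x+\sum_{i\in N_x}\tilde v_i-R_x^v=\int_0^{c_x}(k-M_x(u))_+\,du+\int_{c_x}^1(M_x(u)-k)_+\,du .
\]

A sum $M$ of independent indicators satisfies
\[
\E(M-\E M)_+=\E(\E M-M)_+\le\tfrac12\sqrt{\E M}.
\]
For $u>c_x$ we have $\E M_x(u)\le k$, so the second integrand has expectation at most $\frac12\sqrt k$. For $u<c_x$, delete indicators independently until the mean is $k$. This raises the first integrand and gives the same bound.

Summing these nonnegative errors over $x$ yields
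\[
\E\max_x\Big\{b_x+kc_x+\sum_{i\in N_x}\tilde v_i\Big\}\le V(k)+\tfrac L2\sqrt k .
\]
Since $\tilde v_i=\max\{v_i,s_i-c_{x_i}\}$, the left-hand side is at least $W(k)$ by Lemma \ref{lem:convex}.
\end{proof}

\subsection{Feasibility of the audit rule}

\begin{proof}[Proof of Lemma \ref{lem:audit}]
We construct the checks separately for each chosen alternative $x$. Let $\bar A_i(t_i):=(P_i(t_i)-\varphi_{ix})\one\{x_i=x\}$. It suffices to find functions $a_i(t)\in[0,1]$ with $\sum_ia_i\le k$ and $\E[p_xa_i\mid t_i]\ge\bar A_i(t_i)$ almost surely. When $x$ is drawn, we then check a random set with inclusion probabilities $a_i(t)$.

\medskip
\noindent\emph{Step 1: Border inequalities.} For Borel sets $E_i$ of types that support $x$, let $M$ be the number of agents with $t_i\in E_i$. We claim that the functions $a_i$ exist if, for all such sets,
\begin{equation}\label{eq:border}
\sum_i\E[\bar A_i\one\{t_i\in E_i\}]\ \le\ \E[p_x\min\{k,M\}].
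\end{equation}
This is a version of Lemma 3 in Erlanson and Kleiner (2024) for stochastic, asymmetric rules.

To prove it, take bounded functions $\psi_i(t_i)\ge0$ that vanish unless $x_i=x$. Apply \eqref{eq:border} to $E_i=\{\psi_i>u\}$ and integrate over $u>0$. The left-hand side becomes $\sum_i\E[\psi_i\bar A_i]$. The right-hand side becomes the expectation of $p_x$ times the sum of the $k$ largest $\psi_i$, which is $\max_a\sum_i\E[\psi_ip_xa_i]$. By the minimax theorem, a single $a$ satisfies $\sum_i\E[\psi_i(p_xa_i-\bar A_i)]\ge0$ for all $\psi$. This proves the claim.

It remains to verify \eqref{eq:border}. Let $\ell:=\E M$, which we may assume is positive. The left-hand side of \eqref{eq:border} is at most $\min\{\delta\ell,D_x\}$.

\medskip
\noindent\emph{Step 2: Small sets.} Suppose $\ell\le\eta^2k/(4\delta)$. Mark each agent with $t_i\in E_i$ independently with probability $\min\{1,\eta k/(2\ell)\}$, and let $I_i$ indicate that $i$ is marked. Then
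\[
\min\{k,M\}\ge\sum_iI_i\,\one\Big\{\sum_{j\ne i}I_j<k\Big\}.
\]
Since $P_i\ge\eta$, we have $\E[p_xI_i]\ge\eta\,\E[I_i]$. The event $\sum_{j\ne i}I_j\ge k$ is independent of $I_i$, and by Markov's inequality it has probability at most $\eta/2$. Therefore
\[
\E[p_x\min\{k,M\}]\ \ge\ \frac\eta2\sum_i\E[I_i]\ =\ \min\Big\{\frac{\eta\ell}2,\frac{\eta^2k}4\Big\}\ \ge\ \delta\ell .
\]

\medskip
\noindent\emph{Step 3: Large sets.} Suppose $\ell>\eta^2k/(4\delta)$, so that $\ell>2k$. The Chernoff bound gives
\[
\Pr(M<k)\le\Pr(M\le\ell/2)\le e^{-\ell/8}\le e^{-\eta^2k/(32\delta)} .
\]
Hence $\E[p_x\min\{k,M\}]\ge k(\pi_x-\Pr(M<k))\ge D_x$.
\end{proof}

\subsection{Close elections and Theorem \ref{thm:explicit}(ii)}

\begin{lemma}\label{lem:clt}
Consider a close election and fix $B\ge0$. There are $C_0,\eta>0$ such that the following holds for all large $n$. Let $w$ be a weight function common to all agents, let $h\in[0,B\sqrt n]^X$, and consider the scores $b_x+h_x+\sum_{j\in N_x}w(t_j)$.
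\begin{itemize}
\item[(a)] The difference between two alternatives' scores, with or without one given agent, falls in any given interval of length one with probability at most $C_0/\sqrt n$.
\item[(b)] Every decision rule that almost surely maximizes the scores satisfies $\pi_x\ge\eta$ and, almost surely, $\eta\le\varphi_{ix_i}\le P_i\le\varphi_{ix_i}+LC_0/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $\xi_j:=w(t_j)e_{x_j}$ are i.i.d., bounded by one, and have mean $(m_x)_x$. Let $a\in\R^X$ be nonzero with $\sum_xa_x=0$. Then $\E[a\cdot\xi_j\mid x_j]=a_{x_j}\mu_{jx_j}$ takes both signs and does not depend on $w$. So the variance of $a\cdot\xi_j$ has a positive lower bound that does not depend on $w$. Part (a) follows from the Berry--Esseen theorem.

For (b), fix $i$ and $x$. Let $S_y$ be the score of $y$ without agent $i$, and let
\begin{equation}\label{eq:delta}
\Delta:=\max_{y\ne x}S_y-S_x .
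\end{equation}
For almost all $s$ we have $\Pr(\Delta<0)\le P_i(x,s)\le\Pr(\Delta\le1)$. By (a), these bounds differ by at most $LC_0/\sqrt n$. Moreover, $\pi_x\ge\Pr(\Delta<-1)$.

It remains to bound $\Pr(\Delta<-1)$ from below. Suppose it tends to zero along some sequence $(n,w,h)$ with $n\to\infty$. Pass to a subsequence along which $h/\sqrt n$ and the covariance matrix of $\xi_j$ converge. By the Lindeberg central limit theorem, $(S_y-S_x)_{y\ne x}/\sqrt n$ converges to a normal vector, which is nondegenerate by the variance bound. This vector is strictly negative with positive probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}(ii)]
First apply Lemma \ref{lem:clt} to an efficient rule, with $w(x,s)=s$ and $h=0$. It gives $D_x\le LC_0\sqrt n$ and $\pi_x\ge\eta$. Set $B:=2LC_0/\eta$. For large $n$ and $k\ge B\sqrt n$, Lemmas \ref{lem:audit} and \ref{lem:ic} show that $k$ checks implement this rule. Taking $c=0$ in \eqref{eq:W} gives $W(k)\le V^*$. Hence $V(k)=W(k)=V^*$, and the efficient rule is a head-start rule for $k$.

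Now let $1\le k<B\sqrt n$, and take $C_0,\eta$ from Lemma \ref{lem:clt} for this $B$. Define
\[
\delta:=\frac{LC_0}{\sqrt n},\qquad \rho:=\frac{\eta^2}{64LC_0},\qquad \varepsilon:=e^{-\eta^2k/(32\delta)}=e^{-2\rho k\sqrt n},\qquad k':=k\Big(1-\frac\varepsilon\eta\Big).
\]
For large $n$ we have $k'>0$ and $\delta\le\eta^2/8$. Let $p$ be the head-start rule for $k'$ given by Lemma \ref{lem:pooled}. Lemma \ref{lem:clt} applies to $p$, so $\pi_x\ge\eta$ and
\[
D_x\le k'\pi_x\le k(\pi_x-\varepsilon).
\]
By Lemmas \ref{lem:audit} and \ref{lem:ic}, $k$ checks implement $p$ after a change on a null set. Since $c_x\le1$ in \eqref{eq:W}, its payoff satisfies $W(k')\ge W(k)-k\varepsilon/\eta$. For large $n$ we have $k/\eta\le e^{\rho k\sqrt n}$ for all $k\ge1$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sqrt}}

Fix $x$, and define $\Delta$ by \eqref{eq:delta} for the efficient scores.

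\medskip
\noindent\emph{Step 1: The bounds on $k_n^*$.} Every efficient rule has $P_i(x,s)=\Pr(\Delta<s)$ for almost all $s$. Since the density is positive, $\varphi_{ix}=\Pr(\Delta\le0)$. Thus $P_i(x,s)-\varphi_{ix}=\Pr(0<\Delta<s)$, and $D_x$ is the expected number of decisive supporters of $x$.

Let $\bar\pi_x$ be the probability that $x$ is efficient, so that $d_n=\max_xD_x/\bar\pi_x$. Ties that involve an alternative with a supporter have probability zero. Hence
\[
\bar\pi_x-\Pr(N_x=\emptyset)\le\pi_x\le\bar\pi_x .
\]
Condition \eqref{eq:pool} now gives $k_n^*\ge d_n$.

Conversely, fix $\varepsilon>0$ and let $k:=\lceil d_n+\varepsilon\rceil$. By Lemma \ref{lem:clt}, $k=O(\sqrt n)$ and
\[
D_x\le(k-\varepsilon)\bar\pi_x\le k\pi_x+k\Pr(N_x=\emptyset)-\varepsilon\eta .
\]
With $\delta=LC_0/\sqrt n$, both $k\Pr(N_x=\emptyset)$ and $ke^{-\eta^2k/(32\delta)}$ tend to zero. Lemmas \ref{lem:audit} and \ref{lem:ic} therefore give $k_n^*\le k<d_n+1+\varepsilon$ for large $n$.

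\medskip
\noindent\emph{Step 2: The constant.} Let $G_n(s):=\sqrt n\Pr(0<\Delta<s)$. We claim that
\begin{equation}\label{eq:G}
G_n(s)\to g_xs\qquad\text{for all }s\in(0,1).
\end{equation}
The functions $G_n$ are non-decreasing and, by Lemma \ref{lem:clt}, uniformly bounded. By Helly's selection theorem, it suffices to identify an arbitrary pointwise limit $G$ of a subsequence.

Let $\psi$ be a bounded function of the type that has mean zero and vanishes unless $x_i=x$. By symmetry and the central limit theorem,
\begin{align*}
\E[\psi(t_1)G_n(s_1)]&=\E\Big[\one\{x\text{ is efficient}\}\frac1{\sqrt n}\sum_j\psi(t_j)\Big]\\
&\to\E\big[\one\{x\text{ maximizes }z+Z\}\,Z_\psi\big].
\end{align*}
Here $(Z,Z_\psi)$ is jointly normal with $\operatorname{Cov}(Z,Z_\psi)=\E[\psi s]e_x$, and the expectations converge because the second moments are bounded. Reweighting the normal law by $e^{\tau Z_\psi}/\E e^{\tau Z_\psi}$ shifts $Z$ by $\tau\E[\psi s]e_x$. Differentiating at $\tau=0$ shows that the limit equals $g_x\E[\psi s]$. Since $\psi$ was arbitrary, $G(s)-g_xs$ is constant almost everywhere.

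To find the constant, we use the local limit theorem of Stone (1965). For i.i.d.\ nonlattice variables with variance $\sigma^2$, it implies that their sum lies in an interval of length $s$ with probability at most $(s+o(1))/(\sigma\sqrt{2\pi n})$, uniformly in the location of the interval. Applied to each $S_y-S_x$, this gives $0\le G(s)\le C's$ for some $C'$. The constant is therefore zero, and monotonicity yields \eqref{eq:G}.

By dominated convergence, $D_x/\sqrt n=\E[G_n(s_1)\one\{x_1=x\}]\to g_xm_x$. Also $\bar\pi_x\to\Pi_x(z)$. Hence $d_n/\sqrt n\to\kappa^*$, which proves (i).

\medskip
\noindent\emph{Step 3: The limiting value.} Let $f(c):=\E\max_y\{z_y+\kappa c_y+Z^c_y\}$. Consider the objective in \eqref{eq:W} at $k_n$, divided by $\sqrt n$. Along any sequence of parameters that converges to $(c,\omega)$, it converges to $f(c)$, by the Lindeberg theorem and bounded second moments. The parameter set is compact, so $W(k_n)/\sqrt n\to\min_cf(c)$. By Theorem \ref{thm:explicit}(i), $V(k_n)/\sqrt n$ has the same limit. Likewise, $V^*/\sqrt n\to f(0)$.

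Suppose $\kappa<\kappa^*$. Choose $x$ with $\kappa\Pi_x(z)<m_xg_x$, and let $c=\varepsilon e_x$. The baseline $\omega$ of $x$ tends to zero with $\varepsilon$, because the density is positive. Condition on $x_i=x$. On the event $s\ge\omega+\varepsilon$ we have $s-w^c=\varepsilon$. Off this event, $s+w^c\le2\omega+\varepsilon$. Moreover, $\E|s-w^c|=2\E(s-w^c)_+\le2\varepsilon$. It follows that
\[
\E[(s^2-(w^c)^2)\one\{x_i=x\}]=2m_x\varepsilon+o(\varepsilon).
\]
The covariance matrix of $Z^c$ is thus that of $Z$, with the entry $(x,x)$ reduced by this amount. The expected maximum of a nondegenerate normal vector is smooth in its mean and covariance. Its derivative in the mean of coordinate $x$ is $\Pi_x(z)$. By the heat equation, its derivative in the variance of that coordinate is $g_x/2$. Hence
\[
f(\varepsilon e_x)-f(0)=\varepsilon(\kappa\Pi_x(z)-m_xg_x)+o(\varepsilon),
\]
which is negative for small $\varepsilon$. \qed

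\subsection{Proof of Proposition \ref{prop:expost}}

Write $R_y:=b_y+\sum_{i\in N_y}s_i$.

\medskip
\noindent\emph{Upper bound.} Choose $y$ with probability proportional to $e^{kR_y/n}$, and check an independent uniform sample of $k$ agents. At every profile, a lie raises the probability of the liar's alternative by a factor of at most $e^{k/n}$. He escapes the check with probability $1-k/n\le e^{-k/n}$. The mechanism is therefore ex-post incentive compatible. By Lemma \ref{lem:clt}(a), its loss is at most
\[
\sum_{x\ne y}\E\big[(R_y-R_x)_+e^{-k(R_y-R_x)/n}\big]\le\frac{L^2C_0}{\sqrt n}\sum_{j\ge0}(j+1)e^{-kj/n}\le4L^2C_0\frac{n^{3/2}}{k^2}.
\]

\medskip
\noindent\emph{Lower bound.} Fix $x$, and let $M:=R_x-\max_{y\ne x}R_y$ and $p^*:=\one\{M>0\}$. By Lemma \ref{lem:clt}(a), there is $C_1$ such that $\Pr(|M|\le u)\le C_1u/\sqrt n$ for all $u\ge1$. For $i\in N_x$, obtain $t^i$ from $t$ by replacing $s_i$ with an independent draw $s_i'$ from its distribution conditional on $x$. Let $r\ge2$ and $h(t):=(1-|M(t)|/r)_+$. For a bounded function $p$ of the profile, define
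\[
\Phi(p):=\E\sum_{i\in N_x}\one\{s_i>s_i'\}\,h(t)\,\big(p(t)-p(t^i)\big).
\]
We bound $\Phi$ in three ways.

First, let $p=p_x$ come from an ex-post incentive compatible mechanism. Then $p(t)-p(t^i)$ is at most the probability that $i$ is checked at $t$. Thus $\Phi(p)\le k\E[h]\le C_1kr/\sqrt n$.

Second, all terms of $\Phi(p^*)$ are nonnegative. If $p^*(t)>p^*(t^i)$, then $0<M(t)\le1$ and so $h(t)\ge\frac12$. By \eqref{eq:G}, there is $\gamma>0$ such that, for large $n$,
\[
\Phi(p^*)\ge\tfrac12\sqrt n\ \E\big[\one\{x_1=x\}(G_n(s_1)-G_n(s_1'))_+\big]\ge\gamma\sqrt n .
\]

Third, exchanging $s_i$ and $s_i'$ in the terms that contain $p(t^i)$ gives $\Phi(p)=\E[pH]$, where
\[
H(t):=\sum_{i\in N_x}\E\big[h(t)\one\{s_i>s_i'\}-h(t^i)\one\{s_i'>s_i\}\mid t\big].
\]
Let $S:=\sum_{i\in N_x}\E[\operatorname{sign}(s_i-s_i')\mid t]$. This is a sum of $n$ independent centered terms bounded by one, so $\E[S^2]\le n$. Since $|h(t)-h(t^i)|\le1/r$,
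\[
|H|\le|S|+\frac nr\le\frac{2n}r+\frac rnS^2 .
\]
Hence $\Phi(p^*)-\Phi(p)\le\frac{2n}r\E|p^*-p|+r$.

Now take $r:=\theta n/k$, where $\theta:=\gamma/(2C_1+2)$. Since $k\ge\sqrt n$, we have $r\le\theta\sqrt n$. The three bounds give $\E|p^*-p|\ge\gamma r/(4\sqrt n)$. With $u:=\gamma r/(8C_1)$, the loss of the mechanism is at least
\[
\E\big[|M|\,|p^*-p|\big]\ \ge\ u\big(\E|p^*-p|-\Pr(|M|\le u)\big)\ \ge\ \frac{\gamma^2\theta^2}{64C_1}\,\frac{n^{3/2}}{k^2}.
\]
The requirements $r\ge2$ and $u\ge1$ hold if $k\le n/C$ with $C$ large enough. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Utilities are nonnegative. It therefore suffices to ensure that, for every alternative $x$, a liar obtains $x$ unchecked no more often than he would obtain $x$ by telling the truth.

\medskip
\noindent\emph{Part (i).} Fix an alternative $x$ that is chosen with probability $\pi_x\ge\alpha$. Let $\ell_i(t_i):=\Pr(x\mid t_i)/\pi_x$, and let $\underline\ell_i\le1\le\bar\ell_i$ be its smallest and largest values. When $x$ is drawn, we check agent $i$ with probability $a_i:=1-\underline\ell_i/\bar\ell_i$. Then $(1-a_i)\Pr(x\mid t_i')\le\Pr(x\mid t_i)$ for all $t_i,t_i'$, as required. It remains to show that $\sum_ia_i\le k$.

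Let $\mathcal K_i:=\E[\ell_i\ln\ell_i]$. This is the relative entropy of the posterior of $t_i$ given $x$ with respect to the prior. Because the prior is a product measure, $\sum_i\mathcal K_i$ is at most the relative entropy of the joint posterior. That posterior has density $p_x(t)/\pi_x\le1/\alpha$ with respect to the prior. Hence $\sum_i\mathcal K_i\le\ln(1/\alpha)$.

Relative entropy dominates squared Hellinger distance, so
\[
\mathcal K_i\ge\E\big[(\sqrt{\ell_i}-1)^2\big]\ge\frac\beta2\Big(\sqrt{\bar\ell_i}-\sqrt{\underline\ell_i}\Big)^2 .
\]
Since $\bar\ell_i\ge1$,
\[
a_i\le2\Big(1-\sqrt{\underline\ell_i/\bar\ell_i}\Big)\le2\Big(\sqrt{\bar\ell_i}-\sqrt{\underline\ell_i}\Big)\le\sqrt{8\mathcal K_i/\beta}.
\]
The Cauchy--Schwarz inequality gives $\sum_ia_i\le\sqrt{8n\ln(1/\alpha)/\beta}\le k$.

\medskip
\noindent\emph{Part (ii).} Split the agents into $r$ groups of odd size $l=n/r$. Each group has a project, and its members have utility one if that project is adopted and zero otherwise. Each agent is high or low with equal probability. A project is to be adopted if most members of its group are high. All $2^r$ outcomes are then equally likely.

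To deter a low type, a high report must be checked with probability at least
\[
\binom{l-1}{(l-1)/2}2^{-(l-1)}\ge\frac1{\sqrt{2l}} .
\]
The expected number of checks is therefore at least $\frac n2(2l)^{-1/2}=\sqrt{nr/8}$.

\medskip
\noindent\emph{Part (iii).} Let $d:=|T|\ge2$, and fix a true type $\tau$ and a lie $\tau'$. Conditional on $\tau$, the density $f$ of $\theta$ with respect to the uniform distribution is proportional to $\theta_\tau$ times the prior density. It is therefore bounded, and Lipschitz for the $\ell_1$ norm with some constant $\operatorname{Lip}(f)$.

Let $\nu$ count the types of the other $n-1$ agents. If $\theta$ were uniform, $\nu$ would be uniform on its $I=\binom{n+d-2}{d-1}$ possible values, and the posterior of $\theta$ would be Dirichlet with parameters $\nu+\one$. The agent's belief is thus
\[
Q(\nu)=\frac1I\,\E[f(\theta^\nu)],\qquad\text{where }\theta^\nu\sim\operatorname{Dirichlet}(\nu+\one).
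\]

If $\nu_\tau\ge1$, lying against $\nu$ produces the same total counts as telling the truth against $\nu':=\nu-e_\tau+e_{\tau'}$. We can realize $\theta^\nu$ by adding up, in groups of sizes $\nu+\one$, the $n-1+d$ coordinates of a uniform point in a simplex. Moving one coordinate to another group yields $\theta^{\nu'}$. The expected $\ell_1$ distance between the two is $2/(n-1+d)$. Hence $|Q(\nu)-Q(\nu')|\le2\operatorname{Lip}(f)/(nI)$.

The vectors with $\nu_\tau=0$ make up a fraction $(d-1)/(n+d-2)$ of all vectors. Their total probability is at most $(d-1)\|f\|_\infty/n$.

The map $\nu\mapsto\nu'$ is injective and $p$ is anonymous. A lie therefore raises the probability of any alternative by at most $C/n$, where $C$ is the largest value of $2\operatorname{Lip}(f)+(d-1)\|f\|_\infty$ over $\tau$. This is a factor of at most $1+C/(n\alpha)$. If $k\ge n$, check everyone. Otherwise check an independent uniform sample of $k$ agents. For $k\ge C/\alpha$ we have $(1-k/n)(1+C/(n\alpha))\le1$. \qed

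\end{document}
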